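# The exact breakdown point of high-dimensional discriminant analysis under shift outliers

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 62G35, 62C20

**Keywords:** Breakdown point; Discriminant analysis; High-dimensional data; Mean-shift contamination; Phase transition; Projection-pursuit

## Abstract

We determine the largest fraction of outliers in the training sample under which some discriminant rule still does better than guessing. There are two normal groups of equal size with a known common covariance matrix, at Mahalanobis distance at least $\Delta$. The ratio of variables to observations tends to $\gamma\in(0,\infty)$. An outlier is a random vector with an arbitrary unknown distribution, observed with the same normal noise as the regular data. The optimal breakdown point is given by a one-dimensional variational formula. It equals $\min\{1/2,\ \Delta^2/(\Delta^2+4\sqrt\gamma)\}$ whenever this number is at least $(3-\sqrt3)/6\approx0.211$, and in that range it is attained by an explicit rule based on principal components and projection-pursuit. As $\Delta\to0$ it satisfies $\varepsilon^3\log(1/\varepsilon)\sim\Delta^4/(64\gamma)$. The main step shows that no distribution of shifts causes breakdown earlier than a single cluster per group, placed so as to cancel the difference between the means.

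## 1. Introduction

Discriminant analysis is now routinely applied to data with as many variables as observations, or more. Such data often contain outliers, and it is natural to ask how many can be tolerated. In estimation the answer is given by the breakdown point. In classification the corresponding failure is an error rate of one half.

Most robust discriminant rules are built on high breakdown estimators of location and scatter, as in Hawkins and McLachlan [12] and Croux and Dehon [7]. A breakdown point for the rule itself was proposed by Van Ness and Yang [23]. Pires and Branco [21] studied a projection-pursuit (PP) rule intended for data with many variables. They left the breakdown point open, predicting that it depends on the Mahalanobis distance $\Delta$ and vanishes with it. In their simulation, with 1000 variables and 80 observations, the outliers of one group were shifted far beyond the other group. The best results came from PP applied after robust principal components.

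For uncontaminated data the limits of high-dimensional classification have been studied in detail [4,13]. Under contamination, optimal rates are known for many estimation problems [6,9], and consistent estimation is possible when the outliers are shifts [8,14]. Canonne et al. [5] found the sample size needed for robust testing of a mean, up to logarithmic factors. Nakayama [19] found thresholds for the effect of outliers on the support vector machine. Results on rates, or on a particular rule, do not locate the optimal breakdown point.

Exact thresholds are known for spiked random matrices [1,2,15,16], where the distribution of the data is fully specified. Their stability under contamination is a delicate matter. In block models even apparently helpful changes move the threshold [17], and the robust algorithm of Ding et al. [10] allows a fraction of corruptions that depends on the distance to it.

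This paper finds the optimal breakdown point for every $\Delta$ and every finite positive limiting ratio of variables to observations. We assume shift outliers, equal group sizes and a known covariance matrix. The impossibility half of the result is deduced from the formula of Miolane [16] and Barbier et al. [2], applied to a mean-cancelling mixture of the kind used in robust testing [5]. The main contribution is the converse, which holds uniformly over all distributions of the shifts. Its proof borrows the device of adding observations while tracking mutual information from Reeves and Pfister [22], and the Hamilton–Jacobi viewpoint from Mourrat [18]. To make these work without a model for the outliers, we combine them with an extremal property of two-point distributions and with the perceptron argument [20].

Section 2 describes the problem and a PP rule. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains final remarks, and the proofs are in the Appendix.

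## 2. Description of the problem and of the method

### 2.1. Two groups with shift outliers

The training sample consists of $n$ observations in $R^m$ from each of two groups $G_1$ and $G_2$,
$$x_{ij}=\xi_{ij}+z_{ij},\qquad \xi_{ij}\sim H_i,\quad z_{ij}\sim N_m(0,\Sigma),\tag{1}$$
with all terms independent. The matrix $\Sigma$ is known and non-singular, so we take $\Sigma=I$. For a given $\varepsilon\in(0,1/2)$, the only assumption on $H_i$ is
$$H_i(\{\mu_i\})\ge1-\varepsilon$$
for some unknown $\mu_i$. An observation with $\xi_{ij}=\mu_i$ is called regular, and the others are shift outliers.

Model (1) covers wrong labels, any number of outlying clusters, heavy-tailed shifts, and normal outliers with covariance $c\Sigma$, $c\ge1$, as in the simulation of [21]. It does not cover outliers that are less dispersed than the noise.

Write $\omega=(H_1,H_2)$, $d=\mu_1-\mu_2$ and $e=d/\|d\|$. Let $\Theta$ be the set of all such $\omega$ with $\|d\|\ge\Delta$. A rule $\psi$, possibly non-linear or randomized, uses the training sample to classify a new regular observation, which comes from either group with probability $1/2$. Let $\mathrm{Err}(\psi,\omega)$ be its misclassification probability, averaged over the training sample, and put
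$$\mathcal R_n(\Delta,\varepsilon)=\inf_\psi\sup_{\omega\in\Theta}\mathrm{Err}(\psi,\omega).$$
Unless otherwise stated, $\Delta>0$ and $\varepsilon$ are fixed, and $n,m\to\infty$ with $m/(2n)\to\gamma\in(0,\infty)$.

**Definition 1.** The optimal breakdown point is
$$\varepsilon^*(\Delta,\gamma)=\sup\{\varepsilon<1/2:\ \limsup_n\mathcal R_n(\Delta,\varepsilon)<1/2\}.$$

Without outliers the nearest-mean rule beats guessing for all $\Delta$ and $\gamma$. Breakdown in this sense is therefore caused by the contamination.

### 2.2. Projection-pursuit estimators of the centres

Let $Z$ denote a standard normal variable. Fix a smooth, even, compactly supported probability density $\vartheta$, and define
$$f_\sigma(y)=\int(\vartheta*\vartheta)(t)\,e^{\sigma^2t^2/2}\cos(ty)\,dt,\qquad f=f_0.$$
These are Schwartz functions, $0\le f\le1=f(0)$, and
$$Ef_\sigma(y+\sigma Z)=f(y).\tag{2}$$

**Definition 2.** Let $U$ be a subspace, with orthogonal projection $P_U$, and let $\tau>0$ be a bandwidth. Given $N$ observations from $G_i$, the PP centre $\hat\mu_i$ maximizes over $p\in U$, to within $1/N$, the index
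$$\min_{u\in U,\ \|u\|=1}\ \frac1N\sum_{j=1}^Nf_{1/\tau}\Big(\frac{u^T(x_{ij}-p)}\tau\Big).$$
The PP rule on $U$ assigns $x$ to the group whose centre is nearer to $P_Ux$, with ties broken at random.

Fourier deconvolution is an established tool for shift outliers [14]. Here it is used as a projection index.

### 2.3. The choice of the subspace

We use a standard way of splitting an observation $x=\xi+z$. Suppose $\sum_l\sigma_l^{-2}=1$, and draw independent $g_l\sim N_m(0,\sigma_l^2I)$. The copies $x+g_l-\sum_k\sigma_k^{-2}g_k$ then equal $\xi$ plus independent $N_m(0,\sigma_l^2I)$ errors.

The following procedure has tuning constants $\eta\in(0,1/4)$, $C\ge1$, $\Lambda$, $\beta$ and $L$.

*Step 0 (centring and screening).* Set aside $N_0=\lceil\eta n\rceil$ observations per group. From them compute $c_i$ by minimizing the operator norm of $\sum_{j\in S}(x_{ij}-c)(x_{ij}-c)^T$ over $c$ and over subsets $S$ of size $\lceil(3/4-\varepsilon/2)N_0\rceil$. If $\|c_1-c_2\|\ge4C$, classify by the nearer $c_i$ and stop.

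Otherwise subtract $c_1$ from each remaining observation and split it into copies $x'$ and $x''$ with variances $1/\eta$ and $1/(1-\eta)$. Replace the observation by $\sqrt{1-\eta}\,x''$ if $\|x'\|^2\le m/\eta+n^{2/3}$, and by a fresh $N_m(0,I)$ vector otherwise. Replace the new observation $x$ by $\sqrt{1-\eta}\,(x-c_1)$ plus $N_m(0,\eta I)$ noise. From here on $n$ denotes the number of observations left in each group, and $n_1=\lfloor(1-\eta)n\rfloor$.

*Step 1 (contrasts).* Split each of the first $n_1$ observations of each group into a copy $x_j^{(0)}$ of variance 2 and copies $x_j^{(1)},\dots,x_j^{(2L)}$ of variance $4L$. In the spirit of spectral filtering [9], choose weights $w_j\in[0,1]$ maximizing
$$\sum_jw_j-\Lambda^{-1}\Big\|\sum_jw_jx_j^{(0)}x_j^{(0)T}\Big\|.\tag{3}$$
For each sequence $p_1,\dots,p_L$ in $\beta\mathbb Z\cap[-\log n,\log n]$, start from $v_0=0$ and compute
$$v_l=v_{l-1}+\frac{\sum_{G_1}w_jF_jx_j^{(2l)}}{\sum_{G_1}w_jF_j}-\frac{\sum_{G_2}w_jF_jx_j^{(2l)}}{\sum_{G_2}w_jF_j}.\tag{4}$$
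Here $F_j=f_\sigma(v_{l-1}^Tx_j^{(2l-1)}-p_l)$ with $\sigma=2\sqrt L\|v_{l-1}\|$, and a ratio with zero denominator is set to zero. Let $U_1$ be the span of all the vectors obtained.

*Step 2 (principal components).* Let $U_2$ be spanned by the first $\lceil n^{7/8}\rceil$ right singular vectors of the $2n_1\times m$ matrix of the same observations.

*Step 3.* Apply the PP rule on $U=U_1+U_2$, using the last $n-n_1$ observations of each group. Note that $\dim U=o(n)$.

## 3. Theoretical properties

### 3.1. The critical dimension

Let $T$ be the standardized two-point variable equal to $\sqrt{\varepsilon/(1-\varepsilon)}$ with probability $1-\varepsilon$ and to $-\sqrt{(1-\varepsilon)/\varepsilon}$ with probability $\varepsilon$. With $Z$ independent of $T$, and KL denoting Kullback–Leibler divergence, put
$$D(s)=\mathrm{KL}(\sqrt s\,T+Z\,\|\,Z),\qquad\lambda=\frac{(1-\varepsilon)\Delta^2}{4\varepsilon},$$
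$$\gamma_c(\Delta,\varepsilon)=\sup_{0<q<1}\ \frac{2D(\lambda q)}{-q-\log(1-q)}.\tag{5}$$

**Theorem 1.** *In the setting of Section 2.1:*

(a) *if $\gamma>\gamma_c(\Delta,\varepsilon)$, then $\mathcal R_n(\Delta,\varepsilon)\to1/2$;*

(b) *if $\gamma<\gamma_c(\Delta,\varepsilon)$, then $\limsup_n\mathcal R_n(\Delta,\varepsilon)<1/2$.*

**Remarks.** (1) In (a) it suffices to take $\mu_2=-\mu_1$ and to centre the outliers of $G_i$ at $-\mu_i(1-\varepsilon)/\varepsilon$. Part (b) says that no other choice, however many directions or scales it involves, lowers the threshold.

(2) Part (a) remains true if the outliers are completely arbitrary or $\Sigma$ is unknown, since these changes enlarge the model. Part (b) is proved only for model (1).

(3) The rule in (b) comes from the minimax theorem and is not explicit.

### 3.2. The optimal breakdown point

**Theorem 2.** *The function $\gamma_c$ is strictly decreasing in $\varepsilon$, and*
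$$\varepsilon^*(\Delta,\gamma)=\sup\{\varepsilon<1/2:\ \gamma_c(\Delta,\varepsilon)>\gamma\}.$$
*Moreover:*

(a) *For all $\Delta$ and $\gamma$,*
$$\varepsilon^*(\Delta,\gamma)\ge\min\Big\{\frac12,\ \frac{\Delta^2}{\Delta^2+4\sqrt\gamma}\Big\},\tag{6}$$
*with equality whenever the right side is at least $\varepsilon_0=(3-\sqrt3)/6$.*

(b) *For fixed $\gamma$ and $\Delta\to0$, we have $\varepsilon^*\to0$ and $(\varepsilon^*)^3\log(1/\varepsilon^*)\sim\Delta^4/(64\gamma)$.*

In particular, a breakdown point of $1/2$ is possible if and only if $\Delta^4\ge16\gamma$. The constant $\varepsilon_0$ is familiar from the asymmetric two-community model [15].

### 3.3. Optimality of the projection-pursuit rule

**Proposition 1.** *Let $U$ be a random subspace of dimension at most $k_N=o(N)$, independent of the $N$ observations per group used in Definition 2. If $\tau\to0$ slowly enough, the PP rule on $U$ has error*
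$$E\,\Phi(-\|P_Ud\|/2)+o(1),$$
*uniformly in $m$, in $\omega$ and in the distribution of $U$.*

Thus, when $m=o(n)$, any fixed fraction $\varepsilon<1/2$ of shift outliers is asymptotically harmless.

**Theorem 3.** *If $\varepsilon$ is smaller than the right side of (6), the tuning constants of Section 2.3 can be chosen, depending only on $(\Delta,\varepsilon,\gamma)$, so that the resulting rule $\psi$ satisfies*
$$\limsup_n\sup_{\omega\in\Theta}\mathrm{Err}(\psi,\omega)<1/2.$$
*Hence this procedure attains the optimal breakdown point whenever the right side of (6) is at least $\varepsilon_0$.*

## 4. Numerical values and comparison with other results

Table 1 gives values of $\varepsilon^*$, all in the range where (6) is an equality. The ratios 12.5 and 32 correspond to the sizes of the simulation and of the colon cancer data in [21]. They serve only as illustrations, since $\Sigma$ is unknown there.

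**Table 1.** Optimal breakdown point.

| $\gamma$ | $\Delta=2.5$ | $\Delta=3$ | $\Delta=4$ | $\Delta=5$ |
|---|---|---|---|---|
| 4 | 0.439 | 0.5 | 0.5 | 0.5 |
| 12.5 | 0.306 | 0.389 | 0.5 | 0.5 |
| 32 | 0.216 | 0.285 | 0.414 | 0.5 |

For small $\Delta$, the right side of (6) is of order $\Delta^2$, whereas $\varepsilon^*$ is of order $\Delta^{4/3}/\log^{1/3}(1/\Delta)$. In terms of sample size, the two thresholds are
$$2n\approx16\,m\varepsilon^2/\Delta^4\qquad\text{and}\qquad2n\approx64\,m\varepsilon^3\log(1/\varepsilon)/\Delta^4.$$
The same powers of $\varepsilon$ occur in robust mean testing [5], the first as a bound for low-degree algorithms and the second as an information bound. This suggests that the gap between the two thresholds is computational, but we do not prove it.

## 5. Concluding remarks

For shift outliers in high dimension, the prediction in [21] holds in a precise form. The optimal breakdown point is a function of $\Delta$ and of the number of variables per observation, and it vanishes with $\Delta$. In the high breakdown range it is reached by dimension reduction followed by PP, the general strategy that performed best in the simulation of [21].

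The results concern the existence of an advantage over guessing. They do not give the minimax error when $\gamma\le\gamma_c$, and no claim is made about running time. The exact threshold for unrestricted outliers, unknown $\Sigma$ or unequal groups is not determined here.

## Appendix. Proofs

We use two standard facts. The first is the variational formula
$$\mathrm{KL}(P\|Q)=\sup_h\{E_Ph-\log E_Qe^h\},$$
in which bounded continuous $h$ suffice.

The second is the I-MMSE identity [11]: the derivative in $s$ of the mutual information between a vector $Y$ and $\sqrt sY+N(0,I)$ is half the minimum mean squared error, which is non-increasing in $s$. For real $Y$ with finite variance it gives
$$\mathrm{KL}(Y+Z\|Z)=\tfrac12EY^2-I(Y;Y+Z)=\tfrac12\int_0^1E\{E(Y\mid\sqrt tY+Z)^2\}\,dt.\tag{7}$$

"With high probability" means with probability tending to one, uniformly over the parameters considered.

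### A.1. Univariate lemmas

**Lemma 1.** *The function $D$ is convex and non-decreasing, with $D'\le1/2$ and $D(s)\sim s^2/4$ as $s\to0$. The function $\gamma_c$ is finite, continuous and strictly increasing in $\Delta$. It satisfies $\gamma_c\ge\lambda^2$, with equality if $\varepsilon\ge\varepsilon_0$.*

**Proof.** Let $a_s$ and $v_s$ be the posterior mean and variance of $T$ given $sT+B_s$, where $B$ is a Brownian motion. By (7), $2D'(s)=Ea_s^2\in[0,1]$.

The filtering equation is $da_s=v_s\,dW_s$, with $W$ a Brownian motion. Since $T$ takes two values, $v_s=1+\kappa a_s-a_s^2$, where $\kappa=ET^3$ and $\kappa^2+4=1/\{\varepsilon(1-\varepsilon)\}$. Hence $2D''(s)=y(s):=Ev_s^2$, which is bounded and continuous with $y(0)=1$.

Since $(\kappa-2a_s)^2=\kappa^2+4-4v_s$, Itô's formula and Jensen's inequality give
$$y'=E\{v_s^2(\kappa^2+4-6v_s)\}\le(\kappa^2+4)y-6y^{3/2}.$$
If $\varepsilon\ge\varepsilon_0$, then $\kappa^2+4\le6$. In that case $y\le1$, and so $D(s)\le s^2/4$.

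The denominator in (5) is at least $q^2/2$, and is equivalent to it as $q\to0$. This gives the finiteness of $\gamma_c$ and both comparisons with $\lambda^2$. Finally, $\gamma_c$ is a convex function of $\lambda$ which vanishes only at zero, so it is continuous and strictly increasing. □

**Lemma 2.** *Suppose that $P(Y\ge b)\ge1-\varepsilon$ or $P(Y\le b)\ge1-\varepsilon$. Suppose also that $E(Y-b)_+\ge A$ and $E(b-Y)_+\ge A$, where $A\ge0$. With $s=A^2/\{\varepsilon(1-\varepsilon)\}$,*
$$EY^2\ge s\qquad\text{and}\qquad\mathrm{KL}(Y+Z\|Z)\ge D(s).$$

**Proof.** By symmetry assume $p=P(Y<b)\le\varepsilon$. We may assume $A>0$. We may also assume $EY^2<\infty$, since otherwise the divergence is infinite.

The variable $Y^*=E(Y\mid1\{Y<b\})$ takes two values, whose distance $G$ satisfies
$$G\ge\frac Ap+\frac A{1-p}=\frac A{p(1-p)}\ge\frac A{\varepsilon(1-\varepsilon)}.$$
Thus $EY^2\ge p(1-p)G^2\ge s$.

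The function $h(y)=\log E\exp(Y^*y-Y^{*2}/2)$ is convex, and $Ee^{h(Z)}=1$. Therefore
$$\mathrm{KL}(Y+Z\|Z)\ge Eh(Y+Z)\ge Eh(Y^*+Z)=\mathrm{KL}(Y^*+Z\|Z).$$
Let $\varphi_G$ be the $N(G,1)$ density, and put
$$J(p,G)=\int\frac{(\varphi_G-\varphi_0)^2}{p\varphi_G+(1-p)\varphi_0}.$$
By Bayes' formula, the variance of $E(Y^*\mid\sqrt tY^*+Z)$ is $\{p(1-p)G\}^2J(p,\sqrt tG)$.

The function $J$ is non-decreasing in $G$, by data processing for $f$-divergences. It is convex in $p$ and symmetric about $1/2$, hence non-increasing for $p\le1/2$. So (7) gives
$$\mathrm{KL}(Y^*+Z\|Z)\ge\frac{A^2}2\int_0^1J\Big(\varepsilon,\frac{\sqrt tA}{\varepsilon(1-\varepsilon)}\Big)dt.$$
The same calculation for $\sqrt sT$ shows that the right side equals $D(s)$. □

**Lemma 3.** *Given $K,M,\eta>0$, there is a finite family $\mathcal H$ of bounded continuous functions, containing $0$ and satisfying $Ee^{h(Z)}\le1$, with the following property. Suppose $|b|\le K$ and the hypotheses of Lemma 2 hold with $(Y-b)_+$ and $(b-Y)_+$ truncated at $M$. Then*
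$$\max_{h\in\mathcal H}Eh(Y+Z)\ge D(s)-\eta.$$

**Proof.** Allow $Y$ to take values in $[-\infty,\infty]$. The admissible triples (law of $Y$, $b$, $A$) then form a compact set under weak convergence.

At each triple the divergence is at least $D(s)$. This follows from Lemma 2, or from the fact that mass at infinity makes the divergence infinite. So some $h\in C[-\infty,\infty]$ has $Ee^{h(Z)}=1$ and $Eh(Y+Z)>D(s)-\eta$. This strict inequality persists in a neighbourhood of the triple. Take a finite subcover. □

### A.2. Proof of Proposition 1

Condition on $U$. The function $f_{1/\tau}$ has bounded variation. By the Vapnik–Chervonenkis inequality for half-spaces of $U$, the averages in Definition 2 are within $O_P(\|f'_{1/\tau}\|_1\sqrt{(k_N+1)/N})$ of their expectations, uniformly in $(u,p)$. This is $o_P(1)$ if $\tau\to0$ slowly.

By (2), the expectations are $Ef(u^T(\xi-p)/\tau)$. At $p=P_U\mu_i$ they are all at least $1-\varepsilon$. At any other $p$, the direction of $P_U\mu_i-p$ gives at most $(1-\varepsilon)f(\|P_U\mu_i-p\|/\tau)+\varepsilon$. Hence
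$$f(\|\hat\mu_i-P_U\mu_i\|/\tau)\ge\frac{1-2\varepsilon}{1-\varepsilon}-o_P(1),$$
and $\|\hat\mu_i-P_U\mu_i\|=O_P(\tau)$.

If the estimated centres differ, the signed distance of each $\mu_i$ from the separating hyperplane is $\|P_Ud\|/2+o_P(1)$. If they coincide, the error is $1/2$ and $\|P_Ud\|=o_P(1)$. The result follows in both cases. □

### A.3. Two reductions

For $K\ge1$, let $\Theta^\circ$ consist of those $\omega\in\Theta$ for which $\|\mu_i\|\le K$ and $H_i$ is supported on $\{\|\xi\|^2\le n^{3/4}\}$.

**Lemma 4.** *Let $C=C(\eta,\varepsilon,\gamma)$ be large enough and $K=5C$. Suppose a rule has maximum error $r_n$ over $\Theta^\circ$, for sample size $n-\lceil\eta n\rceil$ and distance $\sqrt{1-\eta}\,\Delta$. Preceded by Step 0, it has maximum error over $\Theta$ at most $\max\{r_n,\Phi(-C)\}+o(1)$.*

**Proof.** With high probability, some admissible subset in Step 0 is regular and gives, at $c=\mu_i$, an operator norm at most $C_1N_0$. Here $C_1=C_1(\eta,\gamma)$ comes from the usual bound on the norm of a Gaussian matrix.

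This subset shares at least $(1/2-\varepsilon)N_0$ points with the minimizing one. Projecting the shared points on $c_i-\mu_i$ gives
$$\|c_i-\mu_i\|\le2\{C_1/(1/2-\varepsilon)\}^{1/2}\le C.$$
If the procedure stops, its error is therefore at most $\Phi(-C)$. Otherwise both translated means have norm at most $5C$.

Screening depends only on $x'$. The screened observations thus again follow (1), with $\xi$ replaced by $\sqrt{1-\eta}(\xi-c_1)$ or by $0$. By normal and chi-squared tail bounds, the probability of rejecting a regular observation is $o(1/n)$. So is the probability of accepting one that violates the support condition. The screened sample is therefore within $o(1)$ in total variation of a sample from a member of $\Theta^\circ$. The transformed new observation has the corresponding regular distribution. □

From now on we work in $\Theta^\circ$, except in Sections A.5 and A.6.

Put $y_1=1$ and $y_2=-1$. For $c\in(0,1]$ and $M\ge2K$, call $(H_1,H_2)$ *$(c,M)$-separated* if some unit vector $u$ and some real $b$ satisfy, for $i=1,2$,
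$$g_i(b):=(1-\varepsilon)y_i(u^T\mu_i-b)-E_{H_i}\min\{[y_i(b-u^T\xi)]_+,M\}\ge c.\tag{8}$$
We apply the same definition to empirical distributions of the $\xi_{ij}$.

Suppose the pair is not separated, and let $u$ be any unit vector with $u^Te>0$. The closed sets $\{g_i\le c\}$ cover the interval $[u^T\mu_2,u^T\mu_1]$, and each contains an endpoint. So they have a common point $b$ in the interval. Put
$$A_i=\{(1-\varepsilon)|u^T\mu_i-b|-c\}_+.$$
Under $H_i$, the variable $u^T\xi$ satisfies the hypotheses of Lemma 3 with $b$ and $A_i$. Since $A_i^2\ge(1-\varepsilon)^2(u^T\mu_i-b)^2-4Kc$, the numbers $s_i=A_i^2/\{\varepsilon(1-\varepsilon)\}$ satisfy
$$\frac{s_1+s_2}2\ge\lambda(u^Te)^2-c^*,\qquad c^*=\frac{4Kc}{\varepsilon(1-\varepsilon)}.\tag{9}$$

The separated case is handled by the next lemma. Call the $\xi_{ij}$, $j\le n_1$, *typical* if each group has a regular fraction of at least $1-\varepsilon-n^{-1/4}$. This holds with high probability.

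**Lemma 5.** *For each $c\in(0,1]$ there are $M\ge2K$, $\Lambda$, $\beta$, $L$ and $c_0>0$ with the following property. Conditionally on typical $\xi_{ij}$ whose empirical distributions are $(c,M)$-separated, $\|P_{U_1}d\|\ge c_0$ with high probability.*

**Proof.** There is $C_0=C_0(K,\gamma)$ such that, with high probability, the operator norms of
$$\sum_{\rm regular}x_j^{(0)}x_j^{(0)T}\qquad\text{and}\qquad2\sum_j(x_j^{(0)}-\xi_j)(x_j^{(0)}-\xi_j)^T$$
are at most $C_0n_1$. Compare the maximizer of (3) with the vector obtained by raising all regular weights to one, and then with the zero vector. This gives
$$\sum_{\rm regular}(1-w_j)\le\frac{C_0n_1}\Lambda,\qquad\Big\|\sum_jw_j\xi_j\xi_j^T\Big\|\le\Lambda_1n_1,\quad\Lambda_1=4\Lambda+C_0.\tag{10}$$

Choose $\Lambda$ large and $\beta$ small so that
$$(1-\varepsilon-2C_0/\Lambda)\min_{|y|\le2\beta}f(y)\ge1-\varepsilon-c/(8K).$$
Then put $M=16(\Lambda_1+K^2)/c$ and $C_f=\sup_y|yf(y)|$, and take $L>16(\Lambda_1+C_f)/c^2$.

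Follow the branch of (4) in which $p_l$ is the grid point nearest to $v_{l-1}^T\mu_1$, for as long as $|v_{l-1}^Td|\le\beta$. This choice does not involve the copies used in round $l$. For that round define
$$\bar f_j=f(v_{l-1}^T\xi_j-p_l),\qquad W_i=\frac1{n_1}\sum_{G_i}w_j\bar f_j,\qquad\bar\xi_i=\frac1{n_1W_i}\sum_{G_i}w_j\bar f_j\xi_j,$$
and $d_l=\bar\xi_1-\bar\xi_2$.

Assume inductively that $\|v_{l-1}\|$ is bounded by a constant with high probability. Then $|v_{l-1}^T\mu_i-p_l|\le2\beta$ for both $i$. So the regular points contribute at least $1-\varepsilon-c/(8K)\ge1/4$ to $W_i$. By (10), Jensen's inequality and the definition of $C_f$,
$$\|d_l\|^2\le16\Lambda_1,\qquad|d_l^Tv_{l-1}|\le8C_f.\tag{11}$$

Given the past, the $F_j$ are independent and bounded, with means $\bar f_j$ by (2). Since $\|\xi_j\|^2\le n^{3/4}$, the vector $n_1^{-1}\sum_{G_i}w_j(F_j-\bar f_j)\xi_j$ has mean squared norm $O(n^{-1/4})$. The denominators in (4) concentrate in the same way. Hence
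$$v_l=v_{l-1}+d_l+\zeta_l+o_P(1),$$
where the last term is small in norm and $\zeta_l$ is conditionally centred normal with covariance $O(1/n)I$. Thus $\|v_l\|$ is bounded by a constant with high probability, which continues the induction.

Moreover, $\max_j|\xi_j^T\zeta_l|=o_P(1)$. Each $\bar\xi_i$ is a convex combination of the $\xi_j$, so (11) gives
$$d_l^T(d_1+\dots+d_{l-1})\le8C_f+o_P(1).\tag{12}$$

Now take $u$ and $b$ from (8), noting that $|b|\le K$, and put $t_j=[y_i(b-u^T\xi_j)]_+$. Using $t_j\le\min(t_j,M)+t_j^2/M$ and (10),
$$W_i\,y_i(u^T\bar\xi_i-b)\ge c-2K\frac c{8K}-\frac{2\Lambda_1+2K^2}M\ge\frac c2.$$
Since $W_i\le1$, it follows that $u^Td_l\ge c$.

If all $L$ rounds were completed, (11) and (12) would give
$$L^2c^2\le\Big\|\sum_ld_l\Big\|^2\le16L(\Lambda_1+C_f)+o_P(1),$$
contrary to the choice of $L$. So with high probability some $v_l\in U_1$ of bounded norm has $|v_l^Td|>\beta$. □

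### A.4. Proof of Theorem 1(b)

By Lemmas 1 and 4 it suffices to treat $\Theta^\circ$, for every fixed $K$. Suppose the minimax error over $\Theta^\circ$ tends to $1/2$ along a subsequence. We show that $\gamma\ge\gamma_c$.

*Least favourable priors.* All distributions in the model have Lebesgue densities. The rules therefore form a weak\* compact convex set on which the error is continuous and affine. By the minimax theorem there are finitely supported priors on $\Theta^\circ$ whose Bayes error tends to $1/2$. Let $\omega$ be drawn from these priors.

Fix $\eta\in(0,1/4)$. Proposition 1, applied to the last $n-n_1$ observations, implies
$$E\|P_Ue\|^2\to0\tag{13}$$
for every sequence of subspaces of dimension $o(n)$ computed from the first $n_1$ observations of each group. These subspaces may depend on the prior.

Choose $c$ with $c^*\le2\eta$, and take $M$ from Lemma 5 applied to $c/2$. If $\omega$ is $(c,M)$-separated, its empirical version is $(c/2,M)$-separated with high probability. Lemma 5 and (13) therefore show that
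$$P\{\omega\text{ is }(c,M)\text{-separated}\}\to0.\tag{14}$$

Take $\mathcal H$ from Lemma 3. By (9) and Lemma 1, every non-separated $\omega$ satisfies
$$\frac12\sum_{i=1}^2\max_{h\in\mathcal H}E_\omega h(u^Tx_{i1})\ge D\big(\lambda(u^Te)_+^2\big)-2\eta\tag{15}$$
for every unit vector $u$. The left side is non-negative for all $\omega$, because $0\in\mathcal H$.

*Side information.* Fix an integer $B\ge\max\{1,\eta^{-1}\log|\mathcal H|\}$. Divide the observations into blocks $Y_1,\dots,Y_\ell$, each with $B$ observations per group, where $\ell=\lfloor n_1/B\rfloor$. Write $X_j=(Y_1,\dots,Y_j)$.

For $r\ge0$ let $V_r=\sqrt{rm}\,e+g$, where $g\sim N_m(0,I)$ is independent of everything else. Define
$$q_j(r)=E\|E(e\mid X_j,V_r)\|^2,\qquad\Psi_j(r)=\frac r2-\frac1mI(e;V_r\mid X_j).$$
By the I-MMSE identity, $\Psi_j(0)=0$ and $\Psi_j'=q_j/2$. The function $q_j$ is non-decreasing, with values in $[0,1]$. The capacity bound for the Gaussian channel and the chain rule give
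$$\Psi_0(r)\ge\frac{r-\log(1+r)}2,\qquad\Psi_{j+1}(r)-\Psi_j(r)=\frac1mI(V_r;Y_{j+1}\mid X_j).\tag{16}$$

*The information in one block.* We claim that, for large $n$, all $j<\ell$ and all $r$,
$$I(V_r;Y_{j+1}\mid X_j)\ge2B\{D(\lambda q_j(r))-4\eta\}.\tag{17}$$

Let $P_j$ project on the first $\lceil n^{7/8}\rceil$ eigenvectors of $E(ee^T\mid X_j)$, and put
$$a=(I-P_j)E(e\mid X_j,V_r).$$
Applying (13) to the worst $j$ gives $E\|a\|^2=q_j(r)-o(1)$, uniformly in $j$ and $r$. Since $E(ee^T\mid X_j)$ has trace one, Jensen's inequality gives
$$\|E(aa^T\mid X_j)\|\le n^{-7/8}.\tag{18}$$

On the event $\mathcal A=\{\|a\|\ge n^{-1/32}\}$ put $u=a/\|a\|$. Consider the bounded statistic
$$S=1_{\mathcal A}\sum_{i=1}^2\Big\{\max_{h\in\mathcal H}\sum_{x\in Y_{j+1}\cap G_i}h(u^Tx)-\log|\mathcal H|\Big\}.$$
Let $Q$ be the law under which $V_r$ and the block, including its shifts, are conditionally independent given $X_j$, with their true conditional distributions. The left side of (17) is at least $ES-\log E_Qe^S$.

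Under $Q$, (18) shows that each shift $\xi$ in the block satisfies
$$E_Q\{1_{\mathcal A}(u^T\xi)^2\}\le n^{1/16}n^{3/4}n^{-7/8}\to0.$$
On $\mathcal A$, the $2B$ projections are these negligible shifts plus independent standard normal variables. With zero shifts, bounding the exponential of a maximum by a sum gives $Ee^S\le1$. Hence $E_Qe^S\le1+o(1)$.

Under the true law, the block is a fresh sample from $\omega$ given $(\omega,X_j,V_r)$. By (14), (15) and the choice of $B$,
$$ES\ge2B\big[E\{1_{\mathcal A}D(\lambda(u^Te)_+^2)\}-3\eta-o(1)\big].$$
The function $t\mapsto D(\lambda t_+^2)$ is convex, and $E(u^Te\mid X_j,V_r)=\|a\|$ on $\mathcal A$. Two applications of Jensen's inequality bound the expectation on the right from below by
$$ED(\lambda\|a\|^2)-o(1)\ge D(\lambda q_j(r))-o(1).$$
This proves (17).

*Exchanging side information for data.* Fix $q\in(0,1)$, and put
$$\alpha=\lambda D'(\lambda q),\qquad\varrho=2B/m,\qquad r_j=2\alpha\varrho(\ell-j).$$
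By convexity, $D(\lambda q')\ge D(\lambda q)+\alpha(q'-q)$ for all $q'$. For $t\ge0$, use (16) and (17) at $r=t+r_{j+1}$, together with
$$\Psi_j(t+r_j)-\Psi_j(t+r_{j+1})\le\alpha\varrho\,q_j(t+r_j).$$
The result is
$$\Psi_{j+1}(t+r_{j+1})-\Psi_j(t+r_j)\ge\varrho\{D(\lambda q)-\alpha q-4\eta\}-\alpha\varrho\{q_j(t+r_j)-q_j(t+r_{j+1})\}.$$

Since $0\le q_j\le1$, the last difference has average at most $2\alpha\varrho/\eta=o(1)$ over $t\in[0,\eta]$. Sum over $j$ and average over $t$. Using $\Psi_\ell(t)\le\eta/2$ and the monotonicity of $\Psi_0$, we obtain
$$\frac\eta2\ge\Psi_0(r_0)-\frac{qr_0}2+\ell\varrho\{D(\lambda q)-4\eta\}-o(1).$$
Now $\ell\varrho\to(1-\eta)/\gamma$, and
$$\min_{r\ge0}\{(1-q)r-\log(1+r)\}=q+\log(1-q).$$
Use (16), let $n\to\infty$, and then let $\eta\to0$. This gives
$$0\ge\frac{q+\log(1-q)}2+\frac{D(\lambda q)}\gamma.$$
Since $q$ is arbitrary, $\gamma\ge\gamma_c$. □

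### A.5. Proof of Theorem 1(a)

We use the following result of [2,16]. Let $T_1,\dots,T_N$ be independent copies of $T$, and let $b\sim N_m(0,\lambda I/m)$ be independent of them. Let $k_N$ be the divergence of the joint law of $T_jb+z_j$, $j\le N$, from that of the $z_j$. If $m/N\to\gamma_1\in(0,\infty)$, then
$$\frac{k_N}N\to\sup_{0\le q<1}\Big\{D(\lambda q)+\frac{\gamma_1}2\big(q+\log(1-q)\big)\Big\}.\tag{19}$$
This is their sup–inf formula for a rectangular rank-one matrix. The inner infimum is explicit because one factor is normal.

By Lemma 1, choose $\Delta_1>\Delta$ and $\gamma_1$ with $\gamma_c(\Delta_1,\varepsilon)<\gamma_1<\gamma$. Let $\lambda$ now correspond to $\Delta_1$, so that the limit in (19) is zero.

Put $\mu_1=-\mu_2=\sqrt{\varepsilon/(1-\varepsilon)}\,b$, and let $H_i$ give mass $\varepsilon$ to $-\mu_i(1-\varepsilon)/\varepsilon$. Then $\|d\|\to\Delta_1$ in probability, so $\omega\in\Theta$ with high probability. After changing signs in $G_2$, the training sample $X$ consists of the vectors $T_jb+z_j$, $j\le2n$.

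The increment $k_{N+1}-k_N$ is the expected divergence from $N_m(0,I)$ of the predictive law of the next vector. It is non-decreasing in $N$, by exchangeability and convexity. We have $k_{N_1}=o(n)$ for $N_1=\lfloor m/\gamma_1\rfloor$, and $N_1-2n$ is of order $n$. So the increment at $N=2n$ tends to zero.

Let $\mathcal L$ be the corresponding predictive likelihood ratio, evaluated at an independent $N_m(0,I)$ vector. Pinsker's inequality gives $E|\mathcal L-1|\to0$. Also $E\mathcal L^4\le E\exp(6T^2\|b\|^2)$, which is bounded for large $m$. Hence $E\mathcal L^2\to1$.

Let $b,b'$ be independent draws from the posterior given $X$. Then
$$E\mathcal L^2=\sum_{k\ge0}\frac{(ET^k)^2\,E(b^Tb')^k}{k!},\qquad E(b^Tb')^k=E\|E(b^{\otimes k}\mid X)\|^2\ge0.$$
It follows that $E(b^Tb')^2\to0$.

For a new regular observation from either group, the expected chi-squared divergence of its predictive law from $N_m(0,I)$ is
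$$E\exp\{\varepsilon\,b^Tb'/(1-\varepsilon)\}-1.$$
This tends to zero by uniform integrability. The two predictive laws therefore merge in expected total variation, and the Bayes error tends to $1/2$. □

### A.6. Proof of Theorem 2

Let $\varepsilon'<\varepsilon$. Apply Lemma 2, with $b=0$, to the two-point variables that define $\gamma_c(\Delta,\varepsilon')$. For these, $A=(1-\varepsilon')\Delta\sqrt q/2$. We get
$$\gamma_c(\Delta,\varepsilon')\ge\gamma_c\Big(\frac{1-\varepsilon'}{1-\varepsilon}\Delta,\ \varepsilon\Big)>\gamma_c(\Delta,\varepsilon).$$
The formula for $\varepsilon^*$ now follows from Theorem 1. Part (a) follows from Lemma 1, since $\lambda^2>\gamma$ is equivalent to $\varepsilon<\Delta^2/(\Delta^2+4\sqrt\gamma)$.

For (b), let $\varepsilon\to0$, and put $H=\varepsilon\log(1/\varepsilon)$ and $G^2=s/\{\varepsilon(1-\varepsilon)\}$. The entropy of $T$ is $(1+o(1))H$, so (7) gives
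$$D(4H)\ge(1-o(1))H.\tag{20}$$

For an upper bound, note that
$$2D'(s)=\varepsilon(1-\varepsilon)J(\varepsilon,G)\le\varepsilon(e^{G^2}-1)\le2se^{G^2}.$$
For $s\le H/2$ and small $\varepsilon$, this yields $D(s)\le s^2\varepsilon^{-2/3}=o(s^2/H)$.

Next let $\pi$ be the posterior probability of the rare value of $T$. Then
$$2D'(s)=\frac{\operatorname{var}\pi}{\varepsilon(1-\varepsilon)}\le\frac{E(\pi\mid T<0)}{1-\varepsilon}.$$
Given $T<0$, the posterior odds are distributed as $\varepsilon(1-\varepsilon)^{-1}\exp(G^2/2+GZ)$. They tend to zero in probability when $s=2(1-t)H$ with $t\in(0,1)$ fixed. Since $D'$ is non-decreasing and at most $1/2$, for all $s$,
$$D(s)\le o(H)+\{s/2-(1-t)H\}_+\le o(H)+\frac{s^2}{16(1-t)H}.$$
Using this for $s>H/2$, we conclude that $\sup_sD(s)/s^2\le(1+o(1))/(16H)$.

Now take $\lambda^2=4\gamma'H$ with $\gamma'>0$ fixed. The last bound gives $\gamma_c\le\gamma'+o(1)$. The choice $q=4H/\lambda\to0$ in (5), with (20), gives the reverse inequality.

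So the distance $\Delta_c(\varepsilon)$ at which $\gamma_c=\gamma$ satisfies
$$\Delta_c(\varepsilon)^4\sim64\gamma\,\varepsilon^3\log(1/\varepsilon).$$
The function $\Delta_c$ is positive and increasing, and $\varepsilon^*$ is its generalized inverse. Part (b) follows. □

### A.7. Proof of Theorem 3

The hypothesis is $\lambda^2>\gamma$. By Lemma 4, for small $\eta$ we may work in $\Theta^\circ$ and assume $\lambda>\sqrt{\gamma_1}$, where $N=2n_1$ and $\gamma_1=\lim m/N$.

Choose $\lambda_1\in(\sqrt{\gamma_1},\lambda)$ and $c$ with $c^*<(\lambda-\lambda_1)/2$, and take the constants from Lemma 5. By Proposition 1 it suffices to bound $E\|P_Ue\|^2$ away from zero, conditionally on typical $\xi_{ij}$. If their empirical distributions are separated, Lemma 5 does this. Suppose they are not.

Let $\Xi$ be the $N\times m$ matrix of shifts, $X$ the data matrix, and $\Gamma=\Xi^T\Xi/N$. Use (9) and the first assertion of Lemma 2, with $\varepsilon+n^{-1/4}$ in place of $\varepsilon$ in the lemma. This gives
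$$u^T\Gamma u\ge\lambda(u^Te)^2-c^*-o(1)$$
for all unit vectors $u$.

Apply this to the normalized projection of $e$ on the eigenspaces of $\Gamma$ with eigenvalues at most $\lambda_1$, if that projection is non-zero. The spectral measure $\rho_n$ of $\Gamma$ at $e$ then satisfies
$$\rho_n((\lambda_1,\infty))\ge\frac{\lambda-\lambda_1}{2\lambda}-o(1).\tag{21}$$

It remains to pass from $\Gamma$ to the sample. Put
$$A=\frac1{\sqrt N}\begin{pmatrix}0&\Xi\\\Xi^T&0\end{pmatrix},\qquad A+W=\frac1{\sqrt N}\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
For fixed $\zeta$ with $\operatorname{Im}\zeta>0$, let $R=(A+W-\zeta)^{-1}$. Let $t_1,t_2$ be the traces of its two diagonal blocks, divided by $N$. Since $\|A\|_F^2=o(N)$, these converge in probability to the same Marchenko–Pastur limits $t_1^0,t_2^0$ as when $A=0$.

Gaussian integration by parts gives, in operator norm,
$$E(WR)=-E\{\operatorname{diag}(t_2I,t_1I)R\}+O(1/N).$$
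Hence $(A-\Omega)ER=I+o(1)$, where $\Omega=\operatorname{diag}((\zeta+t_2^0)I,(\zeta+t_1^0)I)$. The inverse of $A-\Omega$ has norm at most $1/\operatorname{Im}\zeta$, however large $A$ is. Taking its lower block,
$$E\,e^TR_{22}e=\int S_t(\zeta)\,\rho_n(dt)+o(1),\qquad S_t(\zeta)=\Big\{\frac t{\zeta+t_2^0}-\zeta-t_1^0\Big\}^{-1}.\tag{22}$$

Formula (22) also applies when $\Gamma=tee^T$. So $S_t$ is the Stieltjes transform of the vague limit $\nu_t$ of the expected spectral measure of $A+W$ at $(0,e)$ in that rank-one model.

For $t>\sqrt{\gamma_1}$, the following is known in the rank-one model [3]:

- The top singular value of $X/\sqrt N$ tends to $s(t)=\{(1+t)(1+\gamma_1/t)\}^{1/2}$, which exceeds $1+\sqrt{\gamma_1}$.
- The squared inner product of its right singular vector with $e$ tends to $\chi(t)=(1-\gamma_1/t^2)/(1+\gamma_1/t)>0$.

Both limits increase with $t$. Thus, for $t>\lambda_1$, the measure $\nu_t$ gives mass at most $1-\chi(\lambda_1)$ to $(-s(\lambda_1),s(\lambda_1))$.

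Fix $s_0\in(1+\sqrt{\gamma_1},s(\lambda_1))$, and let $U_3$ be spanned by the right singular vectors of $X/\sqrt N$ with singular values above $s_0$. By (22), the expected spectral measure at $(0,e)$ differs from $\int\nu_t\,\rho_n(dt)$ by a term that tends vaguely to zero. Integrate a continuous function with values in $[0,1]$, equal to one on $[-s_0,s_0]$ and vanishing outside $(-s(\lambda_1),s(\lambda_1))$. This gives
$$E\|P_{U_3}e\|^2\ge\chi(\lambda_1)\,\rho_n((\lambda_1,\infty))-o(1).$$

By Weyl's inequality and $\|\Xi\|_F^2\le Nn^{3/4}$, we have $\dim U_3=O(n^{3/4})$ with high probability, and then $U_3\subset U_2$. Together with (21), this completes the proof. □
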